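# A Strongly Convergent Self-Adaptive Method for Convex Minimization in Real Hilbert Spaces, with Rates for Every Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $g+h$ over a real Hilbert space, where $h$ is proper, lower semicontinuous and convex, $g$ is continuous and convex with subgradients bounded on bounded sets, and a minimizer exists. For uniformly continuous $\nabla g$, Mokaba, Abass, Oyewole and Malebana stated a weak convergence theorem for a self-adaptive inertial method. We propose a restarted accelerated proximal gradient method with an explicit step size. It uses no function values, problem constants or target accuracy. Its outputs converge in norm to the minimizer $p$ nearest to the starting point. The objective gap after $k$ iterations is $o\big(k^{-1/2}\omega(k^{-3/2})\big)$ for every concave modulus of continuity $\omega$ of $\partial g$ on any ball around $p$, however small. We also give a nonasymptotic bound, and show that in infinite dimensions no deterministic first-order method improves the asymptotic rate by a prescribed vanishing factor.

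2020 *Mathematics Subject Classification.* 65K10, 90C25.

*Key words and phrases.* convex minimization; self-adaptive step size; strong convergence; modulus of continuity; Hilbert spaces.

## 1. Introduction

Many models in signal recovery and statistical learning combine a data term with a nonsmooth penalty or constraint. In a real Hilbert space $\mathcal H$, they lead to the convex minimization problem (CMP)

$$\min_{x\in\mathcal H}F(x):=g(x)+h(x),\tag{1.1}$$

where $g$ is accessed through its gradients or subgradients and $h$ through its proximity operator. We write $\Gamma$ for the solution set and $F^*$ for the optimal value. The basic algorithm is the proximal gradient method

$$w_{k+1}=\operatorname{prox}_{\tau_kh}(w_k-\tau_k\nabla g(w_k)).$$

Its classical analysis needs a Lipschitz constant of $\nabla g$. Bello Cruz and Nghia [6] used linesearches to obtain weak convergence when $\nabla g$ is only uniformly continuous on bounded sets.

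Recently, Mokaba et al. [18] proposed a double inertial Tseng-type method in which the linesearch is replaced by the rule

$$\tau_{k+1}=\min\Big\{\frac{\mu\|u_k-y_k\|}{\|\nabla g(u_k)-\nabla g(y_k)\|},\ \tau_k+\lambda_k\Big\},\qquad\sum_k\lambda_k<\infty.\tag{1.2}$$

Their Theorem 3.1 asserts weak convergence to a point of $\Gamma$ when $\nabla g$ is uniformly continuous, and gives no rate. Its proof needs a positive lower bound for $\tau_k$. This is derived in [18, (3.6)] by absorbing an additive constant into a multiple of $\|u_k-y_k\|$, which cannot be done as $\|u_k-y_k\|\to0$. Indeed, the quotient in (1.2) is bounded away from zero over all pairs of points only when $\nabla g$ is Lipschitz. We use no result of [18].

For Lipschitz gradients, accelerated methods attain the rate $o(k^{-2})$ with weakly convergent iterates [2]. Weak convergence of FISTA itself was proved in [7] (see also [13]), and norm convergence can fail [26]. Tikhonov terms combine norm convergence with fast decay of the objective, again for Lipschitz gradients [1, 15, 22]; see also [27]. For nonsmooth objectives, the bundle method of [24] converges in norm to the nearest solution.

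Another line of work adapts to unknown smoothness. The universal methods of Nesterov [19] and of Li and Lan [17] are optimal for Hölder gradients, given a target accuracy. More general smoothness classes are treated in [20, 28]. Linesearch-free proximal methods for Hölder gradients appear in [21], without acceleration, and in [25], where acceleration requires a diameter bound. Jiang, Tang and Zhang [14] obtain the optimal Hölder complexities without a target accuracy, using function values and bundle subproblems. These works concern mainly objective values in finite dimensions.

In this paper, we obtain norm convergence and the optimal asymptotic rate from a single method. We assume that $g$ is continuous and convex with subgradients bounded on bounded sets, that $h$ is proper, lower semicontinuous and convex, and that $\Gamma\ne\emptyset$. This includes the setting of [18]. The outputs $w_k$ of our method satisfy

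$$\|w_k-p\|\to0,\qquad F(w_k)-F^*=o\big(k^{-1/2}\omega(k^{-3/2})\big),\qquad p:=P_\Gamma w_0,$$

where $\omega$ is any concave modulus of continuity of $\partial g$ on any ball around $p$. Thus the rate is always $o(k^{-1/2})$, and it is $o(k^{-2})$ whenever $\nabla g$ is Lipschitz near $p$, even if $g$ is nonsmooth elsewhere. We know of no earlier method that combines norm convergence with the optimal rate for all moduli, or for all Hölder exponents.

Several ingredients are known. The inner iteration is that of Auslender and Teboulle [3] and Tseng [23]. We add a small number $r$ to the numerator of (1.2), following the inexact smoothness idea of [8, 19]. Restart centres are moved by Haugazeau's projection [4, 11].

The main new step is the choice of output. The errors that a non-Lipschitz gradient forces us to tolerate can carry the last iterate of a run far from its centre. We therefore report an *early* iterate, which is close to the centre, and prove by a dyadic comparison that it satisfies essentially the same bound as all later iterates (Lemma 3.4). The selection is reminiscent of Lepski's rule in statistics [16].

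## 2. Preliminaries

The closed ball with centre $x$ and radius $\delta$ is denoted by $\mathbb B(x,\delta)$.

**Definition 2.1.** A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. It is a *modulus of $\partial g$ on $C\subset\mathcal H$* if

$$\|v-v'\|\le\omega(\|x-x'\|)\qquad\text{for all }x,x'\in C,\ v\in\partial g(x),\ v'\in\partial g(x').$$

**Remark 2.1.** We allow $\omega(0)>0$, so a bounded subdifferential has a constant modulus. Suppose that $\nabla g$ is uniformly continuous on a convex set $C$, with usual modulus of continuity $\omega_0$. Subdividing segments gives $\omega_0(s)\le(1+s/a)\omega_0(a)$ for all $a>0$. Hence $\nabla g$ is bounded on bounded subsets of $C$. Moreover, $\omega(s)=s+\inf_{a>0}(1+s/a)\omega_0(a)$ is a modulus of $\partial g$ on $C$ with $\omega(s)\le s+2\omega_0(s)$.

**Lemma 2.1.** *Let $\omega$ be a modulus. For $d,N>0$ put $\varphi_d(N)=N^{-1/2}\omega(dN^{-3/2})$.*

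(i) *We have $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$, and $\omega(s)\le(1+s/r)\omega(r)$ for $r>0$.*

(ii) *The function $\varphi_d$ is a decreasing bijection of $(0,\infty)$, it is nondecreasing in $d$, and $\varphi_d(N/\lambda)\le\lambda^2\varphi_d(N)$ for $\lambda\ge1$. In particular, $\varphi_d(M')=\varphi_d(M)/4$ implies $M'\ge2M$.*

*Proof.* Concavity and $\omega(0)\ge0$ show that $\omega(s)/s$ is nonincreasing. Together with monotonicity, this gives (i). Part (ii) follows from (i) and the continuity and positivity of $\omega$ on $(0,\infty)$. □

**Definition 2.2.** For $a,b\in\mathcal H$ let $H(a,b)=\{w:\langle w-b,a-b\rangle\le0\}$. If $H(a,b)\cap H(b,y)\neq\emptyset$, then $Q(a,b,y)$ denotes the projection of $a$ onto this intersection.

The point $Q(a,b,y)$ has a closed form [4, 11]. Expanding the square gives

$$w\in H(a,b)\ \Longrightarrow\ \|w-a\|^2\ge\|w-b\|^2+\|b-a\|^2.\tag{2.1}$$

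**Lemma 2.2.** [5] *Let $h$ be proper, lower semicontinuous and convex, and let $\gamma>0$. Then $\operatorname{prox}_{\gamma h}$ is nonexpansive. If $z^+=\operatorname{prox}_{\gamma h}(z-\gamma v)$, then for all $w\in\operatorname{dom}h$,*

$$2\gamma\big(\langle v,z^+-w\rangle+h(z^+)-h(w)\big)\le\|z-w\|^2-\|z^+-w\|^2-\|z^+-z\|^2.$$

*If $g$ is continuous and convex and $p$ minimizes $g+h$, then there is $v^*\in\partial g(p)$ such that $p=\operatorname{prox}_{\gamma h}(p-\gamma v^*)$ for all $\gamma>0$.*

## 3. Main Results

**Assumption 3.1.**

(A1) $h:\mathcal H\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex.

(A2) $g:\mathcal H\to\mathbb R$ is continuous and convex, and $\partial g$ is bounded on bounded sets.

(A3) $\Gamma=\arg\min(g+h)$ is nonempty.

Condition (A2) holds for convex functions with uniformly continuous gradient, and for every finite convex function in finite dimensions. We write $g'(x)$ for an arbitrary element of $\partial g(x)$.

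The method consists of *sweeps*. Each sweep has a centre $c$, a radius $d$, a tolerance $\sigma$ and a planned length $N$.

---

**Algorithm 3.1.** *Self-adaptive accelerated method with early reporting.*

*Initialization.* Choose $w_0\in\mathcal H$ and $d_0,\sigma_0>0$. Set $c=w_0$, $d=d_0$, $\sigma=\sigma_0$ and $N=1$.

*Step 1.* Start a sweep with

$$r=dN^{-3/2},\qquad\rho_t=rt^{3/2},\qquad\tau_1=\frac d{\sigma N^2},\qquad x_0=z_0=c,\qquad A_0=0.$$

*Step 2.* For $t=1,\dots,N$, put $\gamma_t=t\tau_t/2$, $A_t=A_{t-1}+\gamma_t$ and $\alpha_t=\gamma_t/A_t$, and compute

$$\begin{cases}u_t=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\\ z_t=\operatorname{prox}_{\gamma_th}\big(z_{t-1}-\gamma_tg'(u_t)\big),\\ x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t,\end{cases}\tag{3.1}$$

$$\tau_{t+1}=\min\Big\{\tau_t,\ \frac{\|x_t-u_t\|+r}{16\,\|g'(x_t)-g'(u_t)\|}\Big\}.\tag{3.2}$$

A quotient with zero denominator is read as $+\infty$. After each $t$, make two checks.

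- **Type I ending.** If $\tau_{t+1}<\tau_1/4$, set $N\leftarrow2N$ and go to Step 1.
- **Type II ending.** Otherwise, if $\|z_t-c\|>d$, set $\hat z=z_t$, $c\leftarrow Q\big(w_0,c,c+\frac13(\hat z-c)\big)$ and $d\leftarrow2d$, and go to Step 1.

*Step 3* (**Type III ending**). If all $N$ iterations pass both checks, let

$$\ell=\max\big\{\|z_t-c\|:\ 1\le t\le N,\ \|z_t-c\|>\rho_t\big\},\qquad\max\emptyset:=0.$$

Let $n$ be the least positive integer with $\rho_n\ge\ell$, and **report** $x_n$. If $\ell>0$, let $\hat z$ be a point $z_t$ attaining this maximum, and set $c\leftarrow Q\big(w_0,c,c+\frac13(\hat z-c)\big)$. Finally, set $\sigma\leftarrow\sigma/4$ and $N\leftarrow N+1$, and go to Step 1.

---

An *iteration* is one execution of (3.1)–(3.2). It costs one proximal step and two subgradients. We count all iterations, including those of unfinished sweeps. In Step 3 we have $\ell\le d=\rho_N$, so $n\le N$.

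*Stage* $j\ge0$ consists of the sweeps with $\sigma=\sigma_j:=4^{-j}\sigma_0$. It ends with a reported point $y_j$, after a total of $K_j$ iterations. The output $w_k$ is the latest point reported within the first $k$ iterations, or $w_0$ if there is none. In the analysis we use

$$p=P_\Gamma w_0,\qquad R=\|w_0-p\|,\qquad D=\max\{d_0,6R\},\qquad b=\lfloor\log_2(D/d_0)\rfloor.$$

Within a sweep, we write $s_t=\|x_t-u_t\|$ and $\Delta_t=\|g'(x_t)-g'(u_t)\|$. Since $\tau_t$ is nonincreasing,

$$\tfrac14\tau_t\,t(t+1)\le A_t\le\tfrac14\tau_1\,t(t+1),\qquad\alpha_t\gamma_t=\gamma_t^2/A_t\le\tau_t.\tag{3.3}$$

**Lemma 3.1.** *Let $0<\kappa\le\frac14$. Suppose that $\tau_i\ge\tau_1/4$ and $\tau_i\Delta_i\le\kappa(s_i+r)$ for all $i\le t$. Then for all $w\in\operatorname{dom}h$,*

$$2A_t\big(F(x_t)-F(w)\big)+\|z_t-w\|^2\le\|c-w\|^2+4\kappa^2\rho_t^2.\tag{3.4}$$

*The hypothesis holds with $\kappa=\frac14$ if iteration $t$ does not cause a type I ending.*

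*Proof.* Let $a_i(x)=g(u_i)+\langle g'(u_i),x-u_i\rangle$, an affine minorant of $g$. The subgradient inequality at $x_i$ gives

$$g(x_i)\le g(u_i)+\langle g'(x_i),x_i-u_i\rangle\le a_i(x_i)+\Delta_is_i.$$

Since $A_ix_i=A_{i-1}x_{i-1}+\gamma_iz_i$ and $h$ is convex,

$$A_iF(x_i)\le A_{i-1}F(x_{i-1})+\gamma_i\big(a_i(z_i)+h(z_i)\big)+A_i\Delta_is_i,$$

where the first term on the right is absent for $i=1$. By Lemma 2.2,

$$2\gamma_i\big(a_i(z_i)+h(z_i)-F(w)\big)\le\|z_{i-1}-w\|^2-\|z_i-w\|^2-\|z_i-z_{i-1}\|^2.$$

Moreover, $x_i-u_i=\alpha_i(z_i-z_{i-1})$, so (3.3) gives $\|z_i-z_{i-1}\|^2\ge A_is_i^2/\tau_i$. Combining these inequalities and summing, we obtain

$$2A_t\big(F(x_t)-F(w)\big)+\|z_t-w\|^2\le\|c-w\|^2+\sum_{i=1}^t\frac{A_i}{\tau_i}\big(2\tau_i\Delta_is_i-s_i^2\big).$$

The hypothesis implies $A_i/\tau_i\le i(i+1)$ and

$$2\tau_i\Delta_is_i-s_i^2\le2\kappa rs_i-\tfrac12s_i^2\le2\kappa^2r^2.$$

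Since $\sum_{i\le t}i(i+1)\le2t^3$, inequality (3.4) follows.

Finally, suppose that $\tau_{t+1}\ge\tau_1/4$. For $i\le t$ we then have $\tau_i\ge\tau_1/4$ and $\tau_i\le4\tau_{i+1}$. Thus (3.2) gives $\tau_i\Delta_i\le(s_i+r)/4$. □

**Lemma 3.2.** *The centres are well defined, $\|c-w_0\|$ is nondecreasing, and every centre satisfies*

$$\|c-w_0\|^2+\|c-p\|^2\le R^2.\tag{3.5}$$

*The sum of $\|\hat z-c\|^2$ over all updates of the centre is at most $9R^2$. Moreover, $d\le D$ throughout, and there are at most $b$ sweeps of type II.*

*Proof.* We show by induction that $\Gamma\subset H(w_0,c)$. This is trivial for $c=w_0$.

At an update, $\hat z=z_t$ for an iteration that did not cause a type I ending, and $\|\hat z-c\|>\rho_t$. For $w\in\Gamma$, inequality (3.4) with $\kappa=\frac14$ gives

$$2\langle\hat z-c,w-c\rangle\ge\|\hat z-c\|^2-\tfrac14\rho_t^2\ge\tfrac23\|\hat z-c\|^2.$$

Hence $\Gamma\subset H(c,y)$, where $y=c+\frac13(\hat z-c)$. The new centre $c^+$ is therefore the projection of $w_0$ onto a closed convex set containing $\Gamma$. So it is well defined and $\Gamma\subset H(w_0,c^+)$.

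Now (3.5) follows from (2.1). Since $c^+\in H(w_0,c)\cap H(c,y)$, two more applications of (2.1) give

$$\|c^+-w_0\|^2\ge\|c-w_0\|^2+\|c^+-c\|^2\ge\|c-w_0\|^2+\tfrac19\|\hat z-c\|^2.$$

This proves the monotonicity and the bound on the sum. In a type II sweep we have $d<\|\hat z-c\|\le3R$, so the doubled radius is below $6R$. The remaining claims follow. □

The next lemma is the only place where smoothness is used.

**Lemma 3.3.** *Let $0<\delta\le D$, let $\omega$ be a modulus of $\partial g$ on $\mathbb B(p,\delta)$, and put $\kappa=\delta/(16D)$. A sweep with*

$$\|c-p\|\le\delta/4\qquad\text{and}\qquad\varphi_d(N)\le\kappa\sigma$$

*is not of type I.*

*Proof.* Since $r/\tau_1=\sigma\sqrt N$, the second condition says that $\tau_1\omega(r)\le\kappa r$. By Lemma 2.1(i),

$$\tau_1\omega(s)\le\kappa(s+r)\qquad(s\ge0).\tag{3.6}$$

Note also that $\kappa\le1/16$ and $\kappa r\le\kappa d\le\delta/16$. We prove by induction that every iteration of the sweep satisfies

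$$\tau_t\Delta_t\le\kappa(s_t+r),\qquad\tau_{t+1}=\tau_1,\qquad\|z_t-p\|\le\delta/2.$$

Assume this for all iterations before $t$. The points $x_{t-1}$ and $u_t$ are convex combinations of $z_0,\dots,z_{t-1}$, so they lie in $\mathbb B(p,\delta/2)$. With $v^*$ from Lemma 2.2, nonexpansiveness gives

$$\|z_t-p\|\le\|z_{t-1}-p\|+\gamma_t\|g'(u_t)-v^*\|\le\delta/2+\gamma_t\,\omega(\delta/2).$$

By (3.3) and (3.6),

$$\|x_t-p\|\le\delta/2+\tau_1\omega(\delta/2)\le\delta/2+\kappa(\delta/2+r)<\delta.$$

The modulus therefore applies to the pair $x_t,u_t$, and (3.6) gives $\tau_t\Delta_t\le\kappa(s_t+r)$. Since $\kappa\le1/16$, rule (3.2) leaves the step size unchanged. Finally, Lemma 3.1 with $w=p$ gives

$$\|z_t-p\|^2\le\frac{\delta^2}{16}+4\kappa^2d^2\le\frac{\delta^2}{16}+\frac{\delta^2}{64}<\frac{\delta^2}4.$$

This completes the induction. □

**Lemma 3.4.** *In a sweep of type III,*

$$\|x_n-c\|\le\max\{r,3\ell\},\qquad\frac nN\le\Big(\frac\ell d\Big)^{2/3}+\frac1N.\tag{3.7}$$

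*Moreover, for every integer $m$ with $n\le m\le N$,*

$$F(x_n)-F^*\le\sigma\Big(16\,\|c-p\|\sqrt{\frac Nm}+98\,d\,\frac mN\Big).\tag{3.8}$$

*Proof.* By the definition of $\ell$, we have $\|z_i-c\|\le\max\{\ell,\rho_i\}$ for all $i\le N$. Also, $x_t$ is a convex combination of $z_1,\dots,z_t$. Therefore

$$\|z_t-c\|\le\rho_t,\qquad\|x_t-c\|\le\rho_t\qquad(n\le t\le N).\tag{3.9}$$

If $n=1$, then $\rho_n=r$. If $n>1$, then $\rho_{n-1}<\ell$, so $\rho_n\le2^{3/2}\rho_{n-1}<3\ell$ and $n-1<N(\ell/d)^{2/3}$. This proves (3.7).

Let $n\le t\le N$ and $w\in\operatorname{dom}h$. By (3.4) with $\kappa=\frac14$ and by (3.9),

$$2A_t\big(F(x_t)-F(w)\big)\le2\rho_t\|w-c\|+\tfrac14\rho_t^2.$$

Since $A_t\ge\tau_1t^2/16$, it follows that

$$F(x_t)-F(w)\le\frac r{\tau_1}\Big(\frac{16\|w-c\|}{\sqrt t}+2rt\Big).\tag{3.10}$$

We apply this inequality with a *later iterate* as the comparison point. If $t\le t'\le\min\{2t,N\}$, then $\|x_{t'}-c\|\le2^{3/2}rt^{3/2}$ by (3.9). Hence

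$$F(x_t)-F(x_{t'})\le48\,\frac{r^2t}{\tau_1}.$$

Put $t_0=n$ and $t_{i+1}=\min\{2t_i,m\}$, stopping when $m$ is reached. The terms $t_i<m$ form a geometric progression with sum less than $2m$. Summing the last inequality along this sequence gives

$$F(x_n)-F(x_m)\le96\,\frac{r^2m}{\tau_1}.$$

Add (3.10) with $t=m$ and $w=p$. Substituting $r/\tau_1=\sigma\sqrt N$ and $r=dN^{-3/2}$ yields (3.8). □

We can now prove the main theorem.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, and let $w_0\in\mathcal H$ and $d_0,\sigma_0>0$ be arbitrary. Then every stage of Algorithm 3.1 is finite, and the following statements hold.*

(i) *The sequence $\{w_k\}$ converges in norm to $p=P_\Gamma w_0$.*

(ii) *For every $\delta>0$ and every modulus $\omega$ of $\partial g$ on $\mathbb B(p,\delta)$,*

$$F(w_k)-F^*=o\big(k^{-1/2}\omega(k^{-3/2})\big)\qquad(k\to\infty).$$

(iii) *Let $\omega$ be a modulus of $\partial g$ on $\mathbb B(p,D)$, and let $\mathcal N_j(d)$ be the solution $N>0$ of $\varphi_d(N)=\sigma_j/16$. Then $F(w_k)-F^*\le101\,D\sigma_j$ for all $k\ge K_j$, and*

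$$K_j\le6\,\mathcal N_j(D)+2\sum_{i=1}^b\mathcal N_j(2^{-i}D)+(j+1)(j+1+b).\tag{3.11}$$

*Proof.* **Finiteness and (iii).** By (A2), a modulus on $\mathbb B(p,D)$ exists. By (3.5), every centre satisfies $\|c-p\|\le R\le D/4$. Lemma 3.3 with $\delta=D$ shows that a sweep of stage $j$ can be of type I only if $N<\mathcal N_j(d)$.

Each type I sweep doubles $N$, the value of $N$ never decreases, and there are at most $b$ type II sweeps. Hence every stage ends.

By Lemma 2.1, $\mathcal N_j(d)$ is nondecreasing in $d$ and $\mathcal N_{j+1}(d)\ge2\mathcal N_j(d)$. The length $N$ starts at $1$, and it changes only by doubling or by adding $1$ at the end of a stage. Considering the most recent doubling, we see that a sweep of stage $j$ with radius $d$ has

$$N\le2\mathcal N_j(d)+j+1.$$

We now count the iterations in stages $0,\dots,j$.

- The planned lengths of successive type I sweeps at least double, and all are below $\mathcal N_j(D)$. They contribute at most $2\mathcal N_j(D)$.
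- The type II sweeps have distinct radii among $d_0,2d_0,\dots,2^{b-1}d_0$, where $2^bd_0\le D$. They contribute at most $\sum_{i=1}^b\big(2\mathcal N_j(2^{-i}D)+j+1\big)$.
- The type III sweeps contribute at most $\sum_{i=0}^j\big(2\mathcal N_i(D)+i+1\big)\le4\mathcal N_j(D)+(j+1)^2$.

This proves (3.11). Taking $m=N$ in (3.8) gives

$$F(y_j)-F^*\le(16R+98D)\sigma_j\le101\,D\sigma_j.\tag{3.12}$$

Since $\sigma_j$ decreases, (iii) follows.

**Proof of (i).** Write $c_j,r_j,\ell_j,n_j,N_j$ for the data of the last sweep of stage $j$. Since $N_j\ge j+1$, we have $r_j\to0$. By Lemma 3.2, $\sum_j\ell_j^2\le9R^2$, so $\ell_j\to0$. Hence (3.7) and $d\ge d_0$ give

$$\|y_j-c_j\|\to0,\qquad n_j/N_j\to0.\tag{3.13}$$

Together with (3.5), this shows that $\limsup_j\|y_j-w_0\|\le R$.

By (3.12) and weak lower semicontinuity, every weak cluster point of $\{y_j\}$ lies in $\Gamma\cap\mathbb B(w_0,R)=\{p\}$. Thus $y_j\rightharpoonup p$, and

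$$\limsup_j\|y_j-p\|^2=\limsup_j\big(\|y_j-w_0\|^2-2\langle y_j-w_0,p-w_0\rangle+R^2\big)\le0.$$

This proves (i).

It also gives $c_j\to p$. Since $\|c-w_0\|$ is nondecreasing over all sweeps, it tends to $R$. By (3.5), the whole sequence of centres converges to $p$.

**Proof of (ii).** Fix $\eta\in(0,1)$. By (3.13), the integer $m=\lceil\eta N_j\rceil$ is admissible in (3.8) for large $j$. Since $c_j\to p$ and $N_j\to\infty$,

$$\limsup_j\frac{F(y_j)-F^*}{\sigma_j}\le98\,D\eta.$$

Letting $\eta\downarrow0$, we obtain

$$F(y_j)-F^*=o(\sigma_j).\tag{3.14}$$

It remains to compare $\sigma_j$ with the iteration count, using only the local modulus $\omega$. We may assume that $\delta\le D$. Put $\kappa=\delta/(16D)$, and define $M_j$ by $\varphi_D(M_j)=\kappa\sigma_j$. Then $M_{j+1}\ge2M_j$.

Choose $j_0\ge1$ such that, from stage $j_0$ on, there is no type II sweep and all centres lie in $\mathbb B(p,\delta/4)$. Let $\bar N$ be the value of $N$ at the start of stage $j_0$. By Lemma 3.3, a sweep of stage $j\ge j_0$ can be of type I only if $N<M_j$. Every sweep of that stage therefore has $N\le\bar N+2M_j+j$. Counting type I and type III sweeps as before gives

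$$K_j\le K_{j_0-1}+6M_j+(j+1)(\bar N+j)\qquad(j\ge j_0).$$

Since $M_j\ge2^jM_0$, there is $C\ge1$ such that $K_j\le CM_j$ for all $j$.

If $K_j\le k<K_{j+1}$, then $w_k=y_j$ and $M_{j+1}>k/C$. By Lemma 2.1,

$$\frac{\kappa\sigma_j}4=\varphi_D(M_{j+1})\le\varphi_D(k/C)\le C^2\max\{1,D\}\,k^{-1/2}\omega(k^{-3/2}).$$

Combining this with (3.14) proves (ii). □

**Corollary 3.1.** *Suppose that Assumption 3.1 holds. Let $L>0$ and $\nu\in[0,1]$.*

(i) *We always have $F(w_k)-F^*=o(k^{-1/2})$. If $\nabla g$ is $\nu$-Hölder continuous near $p$, then $F(w_k)-F^*=o(k^{-(1+3\nu)/2})$.*

(ii) *Suppose that $Ls^\nu$ is a modulus of $\partial g$ on $\mathbb B(p,D)$. Let $0<\varepsilon\le D\sigma_0$ and $J=1+\log_2(D\sigma_0/\varepsilon)$. Then $F(w_k)-F^*\le\varepsilon$ for all*

$$k\ge C\min\Big\{1+b,\frac1\nu\Big\}\Big(\frac{LD^{1+\nu}}\varepsilon\Big)^{2/(1+3\nu)}+CJ(J+b),$$

*where $C$ is an absolute constant and $1/0:=\infty$.*

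*Proof.* Part (i) is Theorem 3.1(ii) with a constant or power modulus.

For (ii), take the least $j$ with $101D\sigma_j\le\varepsilon$. Then $\sigma_j>\varepsilon/(404D)$ and $j+1=O(J)$. Here $\mathcal N_j(d)=(16Ld^\nu/\sigma_j)^{2/(1+3\nu)}$. Insert this in (3.11) and use

$$\sum_{i=0}^b2^{-2i\nu/(1+3\nu)}\le\min\{1+b,\,4/\nu\}.\qquad\square$$

**Remark 3.1.** We record the limits of these results.

1. Theorem 3.1 concerns the reported points of Algorithm 3.1. It makes no claim about the inner iterates or about the algorithm of [18].
2. No iteration contains a linesearch. However, type I restarts are a form of trial and error at the level of sweeps. Their cost is included in every bound.
3. If $d_0\le6R$, then $D=6R$, and for fixed $\nu>0$ the leading term in Corollary 3.1(ii) has no logarithmic factor. For $\nu=0$, and for general moduli, our nonasymptotic bound may lose the factor $1+b$. The bundle method of [14], which uses function values, avoids this loss for $\nu=0$. The factor does not affect Theorem 3.1(ii).

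We next show that the rate is sharp. Take $h=0$ and $w_0=0$. A *deterministic first-order method* queries $g$ and $\nabla g$ at points $q_1,q_2,\dots$, each determined by the preceding answers. After $k$ queries it returns a point $v_k$, also determined by the answers. We put $v_0=0$.

The proof below adapts two known techniques to a general modulus: the smoothed maximum construction of Guzmán and Nemirovski [10] (see also [9]), and the summation of hard instances over orthogonal blocks used by Hinder and Jiang [12].

**Theorem 3.2.** *Let $\mathcal H$ be infinite-dimensional, let $\omega$ be a modulus, and fix a deterministic first-order method. Let $\mathcal G(R)$ be the class of convex $C^1$ functions that have a minimizer in $\mathbb B(0,R)$ and whose gradient has modulus $\omega$ on $\mathcal H$.*

(i) *For every $R>0$ and $k\ge1$, some $g\in\mathcal G(R)$ satisfies $g(v_k)-\min g\ge\frac R{32}\varphi_R(k+1)$.*

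(ii) *For every positive sequence $\eta_k\to0$, some $g\in\mathcal G(1)$ satisfies*

$$\limsup_{k\to\infty}\frac{g(v_k)-\min g}{\eta_k\,k^{-1/2}\omega(k^{-3/2})}=\infty.$$

*Proof.* (i) Put $m=k+1$ and $\lambda=R/(4m^{3/2})$. For orthonormal vectors $e_1,\dots,e_m$, define

$$f(x)=\max\Big\{-4m\lambda,\ \max_{1\le i\le m}\big(\langle e_i,x\rangle-2i\lambda\big)\Big\},\qquad f_\lambda(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},$$

and let $G=\frac12\omega(\lambda)(f_\lambda+4m\lambda)$.

The function $f$ is convex and $1$-Lipschitz. Hence $f-\lambda/2\le f_\lambda\le f$, $\|\nabla f_\lambda\|\le1$, and $\nabla f_\lambda$ is $\lambda^{-1}$-Lipschitz. The function $G$ is nonnegative and vanishes at $x^*=-4m\lambda\sum_ie_i$, which has norm $R$. By Lemma 2.1(i),

$$\|\nabla G(x)-\nabla G(x')\|\le\omega(\lambda)\min\{1,\|x-x'\|/\lambda\}\le\omega(\|x-x'\|).$$

Thus $G\in\mathcal G(R)$.

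Suppose that $q$ is orthogonal to $e_t,\dots,e_m$. For $y\in\mathbb B(q,\lambda)$ and $i>t$, we have $\langle e_i-e_t,y\rangle\le\sqrt2\lambda<2(i-t)\lambda$. So the terms with $i>t$ are inactive on this ball. The minimum defining $f_\lambda(q)$ is attained in the same ball. Therefore $G(q)$ and $\nabla G(q)$ depend only on $q$ and $e_1,\dots,e_t$.

We may consequently choose $e_t$ after seeing $q_t$. Take it orthogonal to $e_1,\dots,e_{t-1}$, to $q_1,\dots,q_t$ and to $v_{t-1}$. All answers are then consistent with the final function $G$. Since $v_k\perp e_m$, we have $f(v_k)\ge-2m\lambda$, and hence

$$G(v_k)\ge\tfrac12m\lambda\,\omega(\lambda)\ge\tfrac R{32}\varphi_R(m).$$

(ii) Choose mutually orthogonal infinite-dimensional closed subspaces $\mathcal H_j$, $j\ge1$, and an increasing sequence $k_j$ with $\eta_{k_j}\le16^{-j}$. Let $G_j$ be the function in (i) with $R=2^{-j}$, $m=k_j+1$ and vectors in $\mathcal H_j$. Put $g=\sum_j2^{-j}G_j$. At query $t$, choose the $t$-th vector as in (i), simultaneously in every block with $k_j+1\ge t$.

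Each $G_j$ is $\omega(1)$-Lipschitz and vanishes at a point $x_j^*\in\mathcal H_j$ of norm $2^{-j}$. Hence the series and its gradient series converge uniformly on bounded sets. Thus $g$ is convex and $C^1$, and its gradient has modulus $\omega$.

Since $G_j$ depends only on the component in $\mathcal H_j$, the function $g\ge0$ vanishes at $\sum_jx_j^*$. Therefore $g\in\mathcal G(1)$. By the estimate in (i) and Lemma 2.1,

$$g(v_{k_j})\ge\frac{4^{-j}}{32}\varphi_{2^{-j}}(k_j+1)\ge\frac{8^{-j}}{128}\varphi_1(k_j).$$

The quotient in (ii) is therefore at least $2^j/128$ at $k=k_j$. □

Algorithm 3.1 makes two gradient queries per iteration, which changes these bounds only by a constant factor. The little-$o$ in Theorem 3.1(ii) is not uniform over instances, so it is consistent with Theorem 3.2(i). By Theorem 3.2(ii), it cannot be replaced by any prescribed vanishing factor.

## 4. Examples

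We give two analytical illustrations and report no numerical experiments. In both, $\mathcal H=\ell^2$, $T$ is a bounded linear operator from $\mathcal H$ to a Hilbert space containing $q$, and $h=\lambda\|\cdot\|_1$ with $\lambda>0$. The objectives are coercive, so Assumption 3.1 holds.

**Example 4.1.** For the LASSO, $g(x)=\frac12\|Tx-q\|^2$. Algorithm 3.1 converges in norm to the solution nearest to $w_0$, with objective gap $o(k^{-2})$. It needs no estimate of $\|T\|$.

**Example 4.2.** For the square-root LASSO, $g(x)=\|Tx-q\|$. This function is in general not differentiable, so the hypotheses of [18] fail. Theorem 3.1 still gives norm convergence and the rate $o(k^{-1/2})$. If $Tp\ne q$, then

$$\nabla g(x)=\frac{T^*(Tx-q)}{\|Tx-q\|}$$

is Lipschitz on a small ball around $p$. In that case the same algorithm, with the same inputs, has rate $o(k^{-2})$.

## References

[1] S. Adly, V.T. Ho, H.N. Nguyen, Accelerated Inertial Gradient Algorithms with Vanishing Tikhonov Regularization, arXiv:2601.23035.

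[2] H. Attouch, J. Peypouquet, The Rate of Convergence of Nesterov's Accelerated Forward-Backward Method Is Actually Faster Than $1/k^2$, SIAM J. Optim. 26 (2016), 1824–1834.

[3] A. Auslender, M. Teboulle, Interior Gradient and Proximal Methods for Convex and Conic Optimization, SIAM J. Optim. 16 (2006), 697–725.

[4] H.H. Bauschke, P.L. Combettes, A Weak-to-Strong Convergence Principle for Fejér-Monotone Methods in Hilbert Spaces, Math. Oper. Res. 26 (2001), 248–264.

[5] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[6] J.Y. Bello Cruz, T.T.A. Nghia, On the Convergence of the Forward-Backward Splitting Method with Linesearches, Optim. Methods Softw. 31 (2016), 1209–1238.

[7] R.I. Boţ, J. Fadili, D.-K. Nguyen, The Iterates of Nesterov's Accelerated Algorithm Converge in the Critical Regimes, arXiv:2510.22715.

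[8] O. Devolder, F. Glineur, Y. Nesterov, First-Order Methods of Smooth Convex Optimization with Inexact Oracle, Math. Program. 146 (2014), 37–75.

[9] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[10] C. Guzmán, A. Nemirovski, On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization, J. Complexity 31 (2015), 1–14.

[11] Y. Haugazeau, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thesis, Université de Paris, 1968.

[12] O. Hinder, Y. Jiang, Asymptotic Lower Bounds for Continuous Optimization, arXiv:2609.34303.

[13] U. Jang, E.K. Ryu, Point Convergence of Nesterov's Accelerated Gradient Method: An AI-Assisted Proof, arXiv:2510.23513.

[14] L. Jiang, K. Tang, Z. Zhang, Optimal Parameter-Free First-Order Methods for Convex Optimization with Unknown Growth and Smoothness, arXiv:2607.11878.

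[15] S.C. László, A Proximal-Gradient Inertial Algorithm with Tikhonov Regularization: Strong Convergence to the Minimal Norm Solution, arXiv:2407.10350.

[16] O.V. Lepski, On a Problem of Adaptive Estimation in Gaussian White Noise, Theory Probab. Appl. 35 (1991), 454–466.

[17] T. Li, G. Lan, A Simple Uniformly Optimal Method without Line Search for Convex Optimization, arXiv:2310.10082.

[18] L. Mokaba, H.A. Abass, O.K. Oyewole, K.P. Malebana, Accelerated Self-Adaptive Method for Solving Nonsmooth Convex Minimization Problem in Real Hilbert Spaces, Int. J. Anal. Appl. 23 (2025), 160.

[19] Y. Nesterov, Universal Gradient Methods for Convex Optimization Problems, Math. Program. 152 (2015), 381–404.

[20] Y. Nesterov, Universal Complexity Bounds for Universal Gradient Methods in Nonlinear Optimization, arXiv:2509.20902.

[21] K.A. Oikonomidis, E. Laude, P. Latafat, A. Themelis, P. Patrinos, Adaptive Proximal Gradient Methods Are Universal without Approximation, arXiv:2402.06271.

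[22] Y. Shehu, Strong Hierarchical Selection for Inertial Forward–Backward at the Critical Tikhonov Exponent, arXiv:2611.40145.

[23] P. Tseng, On Accelerated Proximal Gradient Methods for Convex-Concave Optimization, manuscript, 2008.

[24] W. van Ackooij, J.Y. Bello Cruz, W. de Oliveira, A Strongly Convergent Proximal Bundle Method for Convex Minimization in Hilbert Spaces, Optimization 65 (2016), 145–167.

[25] Z. Wang, A. Yurtsever, Universal Adaptive Proximal Gradient Methods via Gradient Mapping Accumulation, arXiv:2605.05944.

[26] FISTA Converges Only Weakly, preprint, arXiv:2612.10287.

[27] Strong Convergence without an Eventual Ball Condition: Inertial Tikhonov Dynamics and a Proximal-Gradient Algorithm, preprint, arXiv:2612.10930.

[28] A. Zoll, B. Grimmer, Inexactly Smooth Performance Estimation and New Optimized Gradient Methods, arXiv:2606.01505.
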